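# The Price of Bandit Feedback in Non-monotone DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner sees its objective only at feasible points, whereas the best algorithms for non-monotone DR-submodular maximization query outside the constraint set. In this paper, we ask how much approximation ratio this restriction costs. We give the exact answer for posimodular objectives, a class that contains all symmetric objectives and their sums with monotone ones.

First, over every down-closed convex set, we obtain a $1/2$-regret of $O(\sqrt T)$ from one feasible stochastic gradient per round, and a $1/2$-regret of $O(T^{4/5})$ from bandit feedback. The ratio $1/2$ is optimal even offline and without constraints. Next, over general convex sets, we show that the optimal ratio is $1/2$ with full information and exactly $1/3$ with bandit feedback. Finally, for arbitrary non-monotone objectives over down-closed sets, we prove that subexponentially many feasible queries cannot beat $(20+2\sqrt2)/49<0.4659$.

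## 1 Introduction

Zhang et al. (2022) studied online non-monotone DR-submodular maximization over a down-closed convex set under three kinds of feedback. Their regret grows from $O(\sqrt T)$ to $O(T^{8/9})$ as the feedback weakens, but their ratio is $1/e$ throughout. This leaves a basic question open: *what is the best ratio under each kind of feedback, and does it depend on the feedback?*

Recent progress makes the question more pressing. Aggarwal and Du (2026) reach $2\sqrt3-3\approx0.4641$ online. Chen et al. (2026) characterize the optimal offline ratio as a variational constant $\chi\in[0.4641,0.4705]$. Both works query the objective at infeasible points, which a bandit learner cannot do. The best published bandit ratio is $0.4013$ (Aggarwal and Lu, 2026a).

We settle the question for a class that covers many standard non-monotone objectives. It includes the multilinear extensions of graph cuts, hypergraph cuts, mutual information, and coverage plus a cut-based diversity term. It also includes the revenue model of Zhang et al. (2022): when the advocacy probabilities are taken as variables, the revenue is a cut function and the constraint set remains convex and down-closed.

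Our contributions are as follows.

1. For posimodular objectives over down-closed sets, **bandit feedback costs nothing in the ratio**. Our algorithms attain the optimal ratio $1/2$, which exceeds $\chi$. The key step is a new inequality that uses gradients along a closed loop inside the constraint set.

2. Over general convex sets, **bandit feedback costs exactly a factor $2/3$**. The optimal ratios are $1/2$ and $1/3$. To our knowledge, this is the first such separation for a non-monotone class.

3. For arbitrary objectives over down-closed sets, we lower the explicit barrier for feasible queries from about $0.4704$ to $0.4659$. We do not determine the exact threshold in this case.

### 1.1 Related Work

**Monotone Setting:** Pedramfar and Aggarwal (2026) prove that the optimal ratio with feasible queries is $1-1/e$ when the origin is feasible and $1/2$ over general convex sets.

**Non-Monotone Setting:** Measured continuous greedy gives $1/e$ over down-closed sets (Feldman et al., 2011). Later ratios include $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026b), and the two results above. The explicit barrier fell from $0.478$ (Oveis Gharan and Vondrák, 2011) to $8/17$ (Feldman and Kuhnle, 2026) and about $0.4704$ (Aggarwal and Lu, 2026b).

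**Symmetric Setting:** Without constraints, the optimal ratio is $1/2$ (Feige et al., 2011). Offline, Feldman (2017) obtains $0.432$ over down-closed polytopes, and Lee et al. (2010) obtain $1/3-\varepsilon$ over matroid bases. For explicitly given graph cuts, Ageev and Sviridenko (2004) obtain $1/2$ through a linear relaxation.

**Techniques:** Our algorithms follow the linearization framework of Pedramfar and Aggarwal (2024). Our lower bounds combine the symmetry gap of Vondrák (2013) with the balance condition of Chen et al. (2026). As in Pedramfar and Aggarwal (2026), we conceal the optimum only from feasible queries.

**Table 1:** Online guarantees. A star marks a ratio that is optimal in its setting.

| Method | Objective | Constraint | Feedback | Ratio | Regret |
|---|---|---|---|---|---|
| Zhang et al. (2022) | general | down-closed | bandit | $1/e$ | $T^{8/9}$ |
| Aggarwal and Lu (2026a) | general | down-closed | bandit | $0.4013$ | $T^{4/5}$ |
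| Aggarwal and Du (2026) | general | down-closed | one gradient | $0.4641$ | $T^{1/2}$ |
| Theorem 1 | posimodular | down-closed | one feasible gradient | $1/2^\star$ | $T^{1/2}$ |
| Theorem 2 | posimodular | down-closed | bandit | $1/2^\star$ | $T^{4/5}$ |
| Theorem 3 | posimodular | convex | one gradient | $1/2^\star$ | $T^{1/2}$ |
| Theorem 3 | posimodular | convex | bandit | $1/3^\star$ | $T^{4/5}$ |

## 2 Preliminaries

**Notation:** Products, minima and inequalities of vectors are coordinatewise. We write $e_i$ for the $i$-th unit vector and $t^+=\max\{t,0\}$. The constraint set $\mathcal C\subseteq[0,1]^n$ is compact and convex, with diameter $D$ and Euclidean projection $\Pi$. It is *down-closed* if $\mathbf 0\le x\le y\in\mathcal C$ implies $x\in\mathcal C$.

**DR-Submodularity:** A $C^1$ function $f$ on $[0,1]^n$ is DR-submodular if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$. For $C^2$ functions, this means that all Hessian entries are nonpositive. Such a function is concave between comparable points, so

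$$f(b)\le f(a)+\langle\nabla f(a),b-a\rangle\qquad\text{if } a\le b\text{ or } b\le a. \tag{1}$$

**Posimodularity:** The function $f$ is *symmetric* if $f(x)=f(\mathbf 1-x)$ for all $x$. We call it *posimodular* if

$$\nabla f(x)+\nabla f(\mathbf 1-x)\ge\mathbf 0\qquad\text{for all }x.$$

Symmetric functions satisfy this with equality. Monotone functions also satisfy it, and the condition is preserved under sums.

**Smoothness:** The function $f$ is $L_0$-smooth if $\nabla f$ is $L_0$-Lipschitz.

**Problem Settings and $\alpha$-regret:** An adversary fixes nonnegative DR-submodular functions $f_1,\dots,f_T$ on the cube. In round $t$, the learner plays $p_t\in\mathcal C$. With *full information*, it may then query $f_t$ anywhere in the cube. With *bandit feedback*, it sees only its reward, possibly with noise. The $\alpha$-regret is

$$\mathcal R_\alpha(T)=\alpha\max_{y\in\mathcal C}\sum_{t=1}^Tf_t(y)-\mathbb E\sum_{t=1}^Tf_t(p_t).$$

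A ratio $\alpha$ is *attainable* if a learner with polynomially many queries per round guarantees $\mathcal R_\alpha(T)\le P\cdot T^{\kappa}$. Here $\kappa<1$ is fixed, and $P$ is polynomial in $n$ and in the parameters $G,L_0,M,1/r$ of the assumptions below.

## 3 Algorithms and Main Results

### 3.1 One-shot Online Maximization over Down-closed Sets

Our algorithms maintain a state $x\in\mathcal C$. A *rule* assigns to $x$ an action $h(x)$ and a random pair $(a,w)$, consisting of a query point and a weight vector. The rule has *ratio $\alpha$* if, for every nonnegative posimodular DR-submodular $f$ and all $x,y\in[0,1]^n$,

$$\alpha f(y)\le f(h(x))+\langle g,y-x\rangle,\qquad g=\mathbb E[w\nabla f(a)]. \tag{2}$$

**The loop rule.** The action is $h(x)=\min\{x,\frac12\mathbf 1\}$. For $t\ge0$, define $a(t)$ and $w(t)$ as follows. If $x_i>\frac12$, set $a_i(t)=\frac12$ and $w_i(t)=0$. Otherwise, let $b_i=1-(1-x_i)e^{x_i}$ and set

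$$
\begin{aligned}
a_i(t)&=1-(1-x_i)e^{tx_i}, & w_i(t)&=1-a_i(t), && 0\le t\le1,\\
a_i(t)&=\min\{x_i,\ b_ie^{(t-1)x_i}\}, & w_i(t)&=-a_i(t), && t>1.
\end{aligned}
$$

The rule returns $(a(\tau),w(\tau))$, where $\tau$ is exponential with mean one.

The curve starts at $h(x)$, descends, and climbs back to $h(x)$. Since $(1-x_i)e^{x_i}\le1$, we have $\mathbf 0\le a(t)\le x$. The whole loop is therefore feasible when $\mathcal C$ is down-closed.

**Lemma 1** (Proof in Appendix A). *The loop rule has ratio $1/2$.*

Read backwards, the first arc is a measured continuous greedy trajectory, the tool behind the $1/e$ guarantees of Zhang et al. (2022) and Lu et al. (2026). Ours starts away from the origin. The second arc carries negative weights and certifies that this starting point already has enough value.

> **Algorithm 1: One-shot ascent**
>
> **Input:** a rule, a step size $\eta$, and $x_1\in\mathcal C$.
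>
> For $t=1,\dots,T$:
> 1. Play $p_t=h(x_t)$.
> 2. Draw $(a,w)$ from the rule at $x_t$ and set $\hat g_t=w\,\widetilde\nabla f_t(a)$.
> 3. Set $x_{t+1}=\Pi(x_t+\eta\hat g_t)$.

**Assumption 1.** Each $f_t$ is nonnegative, DR-submodular and posimodular.

**Assumption 2.** Given the past and the draw $(a,w)$, the response $\widetilde\nabla f_t(a)$ has mean $\nabla f_t(a)$ and expected squared norm at most $G^2$.

**Theorem 1** (Proof in Appendix A). *Let $\mathcal C$ be down-closed. Under Assumptions 1 and 2, Algorithm 1 with the loop rule and $\eta=D/(G\sqrt T)$ queries only points of $\mathcal C$ and achieves*

$$\mathcal R_{1/2}(T)\le DG\sqrt T.$$

### 3.2 Bandit Online Maximization over Down-closed Sets

Because the query points are feasible, a bandit learner can play them. We do so in a small fraction of the rounds and estimate one partial derivative from the reward, in the spirit of Flaxman et al. (2005).

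**Assumption 3.** The set $\mathcal C$ contains a ball of radius $r>0$ around a known point $x^\circ$. Each $f_t$ is $L_0$-smooth. The observed reward $\rho_t$ lies in $[0,M]$, and its mean given the past and the learner's random choices is $f_t(p_t)$.

> **Algorithm 2: Bandit ascent**
>
> **Input:** a rule, parameters $\eta>0$ and $\gamma\in(0,1]$, and $x_1\in\mathcal C$.
>
> For $t=1,\dots,T$:
> 1. With probability $1-\gamma$, play $p_t=h(x_t)$ and set $\hat g_t=\mathbf 0$.
> 2. Otherwise, draw $(a,w)$ from the rule at $x_t$, a uniform index $i$, and a uniform sign $\xi$. Play $p_t=(1-\gamma)a+\gamma(x^\circ+r\xi e_i)$ and set $\hat g_t=\dfrac{n\,\xi\,\rho_t\,w_i}{r\gamma^2}\,e_i$.
> 3. Set $x_{t+1}=\Pi(x_t+\eta\hat g_t)$.

**Theorem 2** (Proof in Appendix B). *Let $\mathcal C$ be down-closed. Under Assumptions 1 and 3, Algorithm 2 with the loop rule, $\gamma=T^{-1/5}$ and $\eta=rD/(nMT^{4/5})$ achieves*

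$$\mathcal R_{1/2}(T)\le\Big(M+2\sqrt n\,L_0D^2+\frac{nMD}{r}\Big)T^{4/5}. \tag{3}$$

### 3.3 Online Maximization over General Convex Sets

Without down-closedness, we play the state itself, so $h(x)=x$. We consider two rules.

**The plain rule.** Set $a=x$ and $w=\frac13\mathbf 1$. This is ordinary gradient ascent. Its analysis is a continuous form of the local search argument of Lee et al. (2010).

**The chain rule.** Relabel the coordinates so that $|1-2x_1|\ge\dots\ge|1-2x_n|$. Draw a uniform index $i$, a uniform $\theta\in[0,1]$, and $\xi\sim\mathrm{Bernoulli}(x_i)$. Return

$$a=\big(x_1,\dots,x_{i-1},\ (1-\theta)\xi+\theta x_i,\ \xi,\dots,\xi\big),\qquad w=\tfrac n2e_i.$$

This query may be infeasible. The rule adapts the ordered chains of Aggarwal and Lu (2026b), which descend from double greedy (Buchbinder et al., 2015).

**Lemma 2** (Proof in Appendix C). *The plain rule has ratio $1/3$, and the chain rule has ratio $1/2$.*

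**Theorem 3** (Proof in Appendix C). *Let $\mathcal C$ be any compact convex subset of the cube, and let Assumption 1 hold.*

*(i) Under Assumption 2, Algorithm 1 with the chain rule and $\eta=2D/(nG\sqrt T)$ achieves $\mathcal R_{1/2}(T)\le\frac n2DG\sqrt T$.*

*(ii) Under Assumption 3, Algorithm 2 with the plain rule and the parameters of Theorem 2 has $\mathcal R_{1/3}(T)$ at most the right side of (3).*

### 3.4 Limits of Feasible Queries

The following lower bounds allow unlimited computation. Each play or query may reveal the exact value and gradient.

**Theorem 4** (Proof in Appendix D). *Consider any of the following cases.*

| Case | Objective | Constraint | $\beta$ |
|---|---|---|---|
| (a) | symmetric | the whole cube | $1/2$ |
| (b) | symmetric | a polytope | $1/3$ |
| (c) | general | a down-closed polytope | $(20+2\sqrt2)/49$ |

*For every $\alpha>\beta$, there is $c>0$ such that, for arbitrarily large $n$, some $\mathcal C\subseteq[0,1]^n$ of the stated kind has the following property. Suppose a randomized learner knows $\mathcal C$ and makes at most $e^{cn}$ plays and queries in total, all in $\mathcal C$. Then*

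$$\mathcal R_\alpha(T)\ge cT$$

*on some constant sequence $f_t=f$, where $f$ is a DR-submodular function of the stated kind. Moreover, $f$ takes values in $[0,1]$ and is $1$-Lipschitz and $1$-smooth, and $\mathcal C$ contains a ball of radius $c$.*

Case (a) is the bound of Feige et al. (2011) in our oracle model. It also covers full information, since every query is feasible there. Taking $T$ to be a large polynomial in $n$ shows that no $\alpha>\beta$ is attainable in any of the three cases. Together with Theorems 1–3, this gives the main result.

**Corollary 5.** *For symmetric objectives, and equally for posimodular objectives, the largest attainable ratios are:*

| | Full information | Bandit feedback |
|---|---|---|
| Down-closed convex sets | $1/2$ | $1/2$ |
| General convex sets | $1/2$ | $1/3$ |

**Remark 1.** The proof of Theorem 4 also applies offline to set functions on partition matroids. With subexponentially many queries, an algorithm that evaluates only independent sets cannot beat $0.4659$. One that evaluates only bases cannot beat $1/3$ for symmetric maximization over bases, which matches Lee et al. (2010).

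**Remark 2.** By case (c), either bandit feedback strictly lowers the optimal ratio for general objectives over down-closed sets, or $\chi$ is within $0.0018$ of $2\sqrt3-3$. We do not rule out the second possibility.

## 4 Conclusion

We have determined the optimal ratios for posimodular DR-submodular maximization under full information and bandit feedback. They coincide at $1/2$ over down-closed sets and separate into $1/2$ and $1/3$ over general convex sets. For arbitrary objectives over down-closed sets, the bandit threshold is below $0.4659$. A proof that $\chi\ge0.4659$ would establish a separation there as well.

## References

- A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
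- V. Aggarwal and Y. Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026a.
- V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026b.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
- S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.
- U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- M. Feldman. Maximizing symmetric submodular functions. *ACM Trans. Algorithms*, 2017.
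- M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
- M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Lee, V. Mirrokni, V. Nagarajan and M. Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. *SIAM J. Discrete Math.*, 2010.
- Y. Lu, M. Pedramfar, V. Aggarwal et al. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. 2026.
- S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.
- M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.
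- M. Pedramfar and V. Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2026.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Q. Zhang, Z. Deng, Z. Chen, K. Zhou, H. Hu and Y. Yang. Online learning for non-monotone submodular maximization: from full information to bandit feedback. arXiv:2208.07632, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs in Section 3.1

### A.1 Reduction to Symmetric Functions

It suffices to prove (2) for symmetric functions. Given a posimodular $f$, define

$$\tilde f(s,x)=(1-s)f(x)+sf(\mathbf 1-x).$$

This function is nonnegative and symmetric on $[0,1]^{n+1}$. Its derivatives are

$$\partial_s\tilde f=f(\mathbf 1-x)-f(x),\qquad \nabla_x\tilde f=(1-s)\nabla f(x)-s\nabla f(\mathbf 1-x).$$

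By posimodularity and DR-submodularity, both are nonincreasing in every variable. Hence $\tilde f$ is DR-submodular.

Apply (2) to $\tilde f$ with state $(0,x)$ and comparator $(0,y)$. For the chain rule, put the new coordinate first. It contributes nothing to the inner product. For each of the three rules, the other entries of $g$ use only points with $s=0$, where $\tilde f=f$. We thus recover (2) for $f$.

For symmetric $f$, we have $\nabla f(\mathbf 1-a)=-\nabla f(a)$. Therefore

$$\nabla f(a)+\nabla f(b)\ge\mathbf 0\qquad\text{whenever }a+b\le\mathbf 1. \tag{4}$$

In particular, $\nabla f\ge\mathbf 0$ on $[0,\frac12]^n$.

### A.2 Proof of Lemma 1

Let $f$ be symmetric.

**Step 1: Removing the large coordinates.** Let $H=\{i:x_i>\frac12\}$, and let $L$ be its complement. Write vectors as pairs indexed by $(L,H)$. For $s\in[0,1]$, put

$$p(s)=\big(y_L,\ (1-s)y_H+\tfrac s2\mathbf 1\big),\qquad l(s)=\big(\mathbf 0,\ \tfrac s2\mathbf 1\big).$$

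Since $l\le p\le\mathbf 1-l$, we have $|\partial_if(p)|\le\partial_if(l)$. Hence

$$-\frac{d}{ds}f(p)=\sum_{i\in H}\big(y_i-\tfrac12\big)\partial_if(p)\le\frac12\sum_{i\in H}\partial_if(l)=\frac d{ds}f(l).$$

Let $A=f(\mathbf 0,\frac12\mathbf 1)$ and $F(z)=f(z,\frac12\mathbf 1)-A$. Integrating and using $f(\mathbf 0)\ge0$ gives $f(y)\le F(y_L)+2A$. Also $f(h(x))=F(x_L)+A$ and $g_H=\mathbf 0$.

We now restrict all vectors to $L$. The function $F$ is symmetric and DR-submodular with $F(\mathbf 0)=0$, and $x\le\frac12\mathbf 1$. It remains to show that

$$\tfrac12F(y)\le F(x)+\langle g,y-x\rangle. \tag{5}$$

**Step 2: A linear lower bound.** Define

$$c=(\mathbf 1-y)\int_0^1\nabla F\big(s(\mathbf 1-y)\big)\,ds.$$

Pairing $s$ with $1-s$ and applying (4) shows that $c\ge\mathbf 0$. Moreover, $\sum_ic_i=F(\mathbf 1-y)=F(y)$. For every $z$ in the cube, DR-submodularity gives

$$F\big((\mathbf 1-y)z\big)=\int_0^1\big\langle(\mathbf 1-y)z,\ \nabla F\big(s(\mathbf 1-y)z\big)\big\rangle\,ds\ \ge\ \langle c,z\rangle. \tag{6}$$

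**Step 3: Integrating around the loop.** The curve $a$ is Lipschitz and $a(0)=x$. Integrating the derivative of $e^{-t}F(a(t))$ gives

$$F(x)=\int_0^\infty e^{-t}\big[F(a)-\langle a',\nabla F(a)\rangle\big]\,dt.$$

For $t<1$, we have $-a'=x(\mathbf 1-a)=xw$. For almost every $t>1$, we have $-a'\ge-xa=xw$. Since $a\le\frac12\mathbf 1$, the gradient $\nabla F(a)$ is nonnegative, so replacing $-a'$ by $xw$ cannot increase the integral. Recall that $g=\int_0^\infty e^{-t}w\nabla F(a)\,dt$. Adding $\langle g,y-x\rangle$ gives

$$F(x)+\langle g,y-x\rangle\ \ge\ \int_0^\infty e^{-t}\big[F(a)+\langle yw,\nabla F(a)\rangle\big]dt\ \ge\ \int_0^\infty e^{-t}F(a+yw)\,dt.$$

The last step uses (1), since the entries of $w(t)$ share one sign.

For $t>1$, the point $a+yw$ equals $(\mathbf 1-y)|w|$. For $t\le1$, it equals $\mathbf 1-(\mathbf 1-y)|w|$. Symmetry and (6) therefore yield

$$F(x)+\langle g,y-x\rangle\ \ge\ \sum_ic_i\int_0^\infty e^{-t}|w_i(t)|\,dt. \tag{7}$$

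**Step 4: Each integral in (7) is at least $1/2$.** Fix a coordinate and drop its index. The interval $[0,1]$ contributes

$$\int_0^1(1-x)e^{-(1-x)t}\,dt=1-e^{x-1}.$$

This suffices when $x=0$. For $0<x\le\frac12$, we have $0<b\le x$. Define $\theta\ge0$ by $be^{x\theta}=x$. Then $e^{-\theta}=(b/x)^{1/x}\le(b/x)^2$, so

$$\int_0^\infty e^{-s}\min\{x,be^{sx}\}\,ds=\frac{b-x^2e^{-\theta}}{1-x}\ \ge\ \frac{b(1-b)}{1-x}=be^x.$$

The interval $(1,\infty)$ thus contributes at least $be^{x-1}$. The total is at least

$$1-(1-b)e^{x-1}=1-(1-x)e^{2x-1}\ge\tfrac12,$$

because $2(1-x)=1+(1-2x)\le e^{1-2x}$.

Since $c\ge\mathbf 0$ and $\sum_ic_i=F(y)$, inequality (7) implies (5). ∎

### A.3 Proof of Theorem 1

We use the standard argument of Zinkevich (2003). For $y\in\mathcal C$, nonexpansiveness of $\Pi$ gives

$$2\eta\langle\hat g_t,y-x_t\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\eta^2\|\hat g_t\|^2.$$

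If $\mathbb E\|\hat g_t\|^2\le V^2$ and $\eta=D/(V\sqrt T)$, summing gives

$$\mathbb E\sum_{t=1}^T\langle\hat g_t,y-x_t\rangle\le DV\sqrt T. \tag{8}$$

Let $g_t$ be the vector in (2) for $f_t$ and $x_t$. In Algorithm 1, it is the conditional mean of $\hat g_t$. The loop rule has $\|w\|_\infty\le1$, so we may take $V=G$. Summing (2) over $t$ and applying (8) proves the bound. All actions and queries lie between $\mathbf 0$ and $x_t$, so they are feasible. ∎

## Appendix B. Proofs in Section 3.2

**Proof of Theorem 2.** We prove the bound on $\mathcal R_\alpha$ for any rule of ratio $\alpha$ with $h(x),a\in\mathcal C$ and $\|w\|_\infty\le1$. Every exploratory play is a convex combination of points of $\mathcal C$, so it is feasible.

Put $\tilde a=(1-\gamma)a+\gamma x^\circ$. Given the past, the $i$-th entry of $\hat g_t$ has mean

$$\mathbb E\Big[w_i\,\frac{f_t(\tilde a+\gamma re_i)-f_t(\tilde a-\gamma re_i)}{2\gamma r}\Big].$$

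By the mean value theorem, the quotient equals $\partial_if_t$ at a point within distance $\gamma D$ of $a$, and in particular within $2\gamma D$. Hence the conditional mean of $\hat g_t$ is within $2\sqrt n\,L_0D\gamma$ of $g_t$. Furthermore,

$$\mathbb E\|\hat g_t\|^2\le\gamma\Big(\frac{nM}{r\gamma^2}\Big)^2=V^2,\qquad V=\frac{nM}{r\gamma^{3/2}}.$$

The stated step size equals $D/(V\sqrt T)$. Exploration loses at most $\gamma M$ per round in expectation. By (2) and (8),

$$\mathcal R_\alpha(T)\le\gamma MT+2\sqrt n\,L_0D^2\gamma T+\frac{nMD\sqrt T}{r\gamma^{3/2}}.$$

Setting $\gamma=T^{-1/5}$ gives (3). ∎

## Appendix C. Proofs in Section 3.3

**Proof of Lemma 2.** By Appendix A.1, we may assume that $f$ is symmetric.

*The plain rule.* Let $d=(\mathbf 1-x)y$. Two applications of (1) give

$$f(x+d)+f(xy)\le2f(x)+\langle\nabla f(x),y-x\rangle.$$

Since $y=xy+d$ and $d\le\mathbf 1-x$, diminishing returns give

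$$f(y)-f(xy)\le f(d)-f(\mathbf 0),\qquad f(\mathbf 1)-f(\mathbf 1-x)\le f(x+d)-f(d).$$

Add the three inequalities and use nonnegativity and symmetry. The result is $f(y)\le3f(x)+\langle\nabla f(x),y-x\rangle$.

*The chain rule.* Let $a^i=(x_{\le i},\mathbf 0)$ and $b^i=(x_{\le i},\mathbf 1)$. Let $A_i$ and $B_i$ be the averages of $\partial_if$ on the segments $[a^{i-1},a^i]$ and $[b^{i-1},b^i]$. Then $2g_i=(1-x_i)A_i+x_iB_i$.

Change $y$ into $x$ one coordinate at a time. Step $i$ decreases $f$ by $(y_i-x_i)P_i$, where $P_i$ is the average of $\partial_if$ along that step. DR-submodularity gives $B_i\le P_i\le A_i$, so

$$(y_i-x_i)P_i\le y_i(1-x_i)A_i-x_i(1-y_i)B_i=2g_i(y_i-x_i)+x_i(1-x_i)(A_i-B_i).$$

Thus $f(y)\le f(x)+2\langle g,y-x\rangle+S$, where $S=\sum_ix_i(1-x_i)(A_i-B_i)$. It remains to prove that $S\le f(x)$.

Put $\sigma_i=1-2x_i$ and $\delta_i=f(b^i)-f(a^i)$, so that $\delta_0=\delta_n=0$. We have

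$$x_iA_i=f(a^i)-f(a^{i-1}),\qquad -(1-x_i)B_i=f(b^i)-f(b^{i-1}).$$

Substituting and summing by parts gives

$$S=f(x)-f(\mathbf 0)-\frac12\sum_{i<n}(\sigma_i-\sigma_{i+1})\delta_i. \tag{9}$$

Let $x^s=\frac12(\mathbf 1-s\sigma)$. By symmetry, $f(x^s_{\le i},\mathbf 1)-f(x^s_{\le i},\mathbf 0)$ vanishes at $s=0$. Integrating its derivative gives $\delta_i=\sum_{j\le i}\sigma_jm_{j,i}$, where

$$m_{j,i}=\frac12\int_0^1\big[\partial_jf(x^s_{\le i},\mathbf 0)-\partial_jf(x^s_{\le i},\mathbf 1)\big]\,ds.$$

As $i$ grows, the first point moves up and the second moves down. Hence $m_{j,i}$ is nonincreasing in $i$, and $m_{j,n}=0$. It follows that

$$\sum_{i<n}(\sigma_i-\sigma_{i+1})\delta_i=\sum_{j<k}(m_{j,k-1}-m_{j,k})\,\sigma_j(\sigma_j-\sigma_k)\ge0,$$

because $|\sigma_j|\ge|\sigma_k|$ for $j<k$. By (9), $S\le f(x)$. ∎

**Proof of Theorem 3.** Part (i) follows from Lemma 2 and Appendix A.3 with $V=nG/2$. Part (ii) follows from Lemma 2 and Appendix B. ∎

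## Appendix D. Proofs in Section 3.4

### D.1 Hiding a Set from Feasible Queries

Fix a rational $q\in(0,1)^k$ and a closed box $Z=\prod_iZ_i\subseteq[0,1]^k$ containing $q$. For $(u,v)\in[0,1]^{2k}$, write $z=qu+(\mathbf 1-q)v$. We call $J(u,v)$ *balanced on $Z$* if, for every $i$,

$$(1-q_i)\,\partial_{u_i}J=q_i\,\partial_{v_i}J\qquad\text{on }\Delta Z=\{(\zeta,\zeta):\zeta\in Z\}.$$

Every differentiable function of $z$ alone is balanced. Chen et al. (2026) require balance on the whole diagonal, while we need it only on $\Delta Z$.

**Lemma 3.** *Let $J$ be nonnegative, $C^2$, DR-submodular and balanced on $Z$. Suppose that*

$$\max_{\Delta Z}J<\alpha J(\mathbf 1,\mathbf 0).$$

*Then the conclusion of Theorem 4 holds for $\alpha$ and some polytope $\mathcal C$. The polytope is down-closed if $\mathbf 0\in Z$, and it is the cube if $Z=[0,1]^k$. The objective can be taken symmetric if $J$ is symmetric and $\mathbf 1-Z$ is equal to or disjoint from $Z$.*

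**Proof.** Implicit constants depend only on $J$, $q$ and $Z$.

**Step 1: Smoothing.** Let $\bar J(u,v)=J(z,z)$, which is nonnegative and DR-submodular. By balance, $R=J-\bar J$ and its gradient vanish on $\Delta Z$. Define the $C^2$ function

$$N=\sum_i\big[(u_i-v_i)^4+\operatorname{dist}(z_i,Z_i)^4\big],$$

and put $\rho=N^{1/4}$. The distance to $\Delta Z$ is $O(\rho)$, so Taylor's theorem gives $R=O(\rho^2)$ and $\nabla R=O(\rho)$. Also $\nabla N=O(\rho^3)$ and $\nabla^2N=O(\rho^2)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\xi>0$, set $\omega=\psi(\xi\ln N)$, with $\omega=1$ where $N=0$. Then $\nabla\omega=O(\xi/\rho)$ and $\nabla^2\omega=O(\xi/\rho^2)$. Therefore

$$\nabla^2(J-\omega R)=(1-\omega)\nabla^2J+\omega\nabla^2\bar J+O(\xi).$$

Let $\Sigma=\sum_iz_i$. Every Hessian entry of the nonnegative function $\Sigma(k-\Sigma)$ is a strictly negative constant. For a large enough constant $K$ independent of $\xi$, the function

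$$J^*=(1-\omega)J+\omega\bar J+K\xi\,\Sigma(k-\Sigma)$$

is thus nonnegative, $C^2$ and DR-submodular. It has two further properties:

- We have $J^*(\mathbf 1,\mathbf 0)\ge J(\mathbf 1,\mathbf 0)$, since $N\ge1$ and $\omega=0$ at this point.
- Wherever $N<e^{-2/\xi}$, it equals $J^\circ(z):=J(z,z)+K\xi\,\Sigma(k-\Sigma)$.

Suppose that $J$ is symmetric. If $\mathbf 1-Z=Z$, then $J^*$ is symmetric. If the two boxes are disjoint, replace $\omega$ by $\omega(u,v)+\omega(\mathbf 1-u,\mathbf 1-v)$. For small $\xi$, the two terms have disjoint supports. Since $R$ is symmetric, the same estimates and properties hold, and $J^*$ is symmetric.

Let $Z^\tau=(Z+[-\tau,\tau]^k)\cap[0,1]^k$. Choose $\xi$, and then $\tau>0$, so small that $2k\tau^4<e^{-2/\xi}$ and

$$\Gamma:=\alpha J(\mathbf 1,\mathbf 0)-\max_{Z^\tau}J^\circ>0.$$

**Step 2: Lifting.** Take $k$ blocks of $m$ coordinates each, where every $q_im$ is an integer, and let $n=km$. Let $\mathcal C$ consist of the points of the cube whose vector of block means lies in $Z^\tau$. It contains a ball of radius $\min_i\{\tau,q_i,1-q_i\}$ around the point equal to $q_i$ on block $i$.

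In each block $i$, mark a uniformly random set of $q_im$ coordinates. Let $u_i(x)$ and $v_i(x)$ be the means of $x$ over the marked and unmarked coordinates of that block. Then $z_i(x)$ is the block mean, which does not depend on the marks. Put $\Lambda=\max J^*$ and

$$f(x)=J^*(u(x),v(x))/\Lambda.$$

This function is DR-submodular and takes values in $[0,1]$. It is symmetric if $J^*$ is. Its gradient has norm $O(m^{-1/2})$ and its Hessian has norm $O(m^{-1})$, with constants now depending on $\xi$. Both are at most $1$ for large $m$. The indicator of the marked set is feasible and has value at least $J(\mathbf 1,\mathbf 0)/\Lambda$.

**Step 3: Indistinguishability.** The mean of $s$ samples drawn without replacement from numbers in $[0,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-2st^2}$ (Hoeffding, 1963). Since $u_i-z_i=(1-q_i)(u_i-v_i)$, there is $c'>0$ such that every fixed $x$ satisfies

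$$\Pr\big[\|u(x)-v(x)\|_\infty>\tau\big]\le2ke^{-c'n}.$$

If $x\in\mathcal C$ and this event does not occur, then $f$ agrees near $x$ with the reference objective $J^\circ(z(\cdot))/\Lambda$.

Fix the learner's random bits and run it on the reference objective. Its plays and queries are independent of the marks. By a union bound, the run on $f$ is identical except with probability $2ke^{(c-c')n}$. Averaging over the marks and the random bits, the regret is at least

$$T\big(\Gamma/\Lambda-2ke^{(c-c')n}\big).$$

For small $c$ and large $n$, this is at least $cT$. Some fixed choice of marks attains the average. ∎

### D.2 Proof of Theorem 4

We exhibit $J$ in each case. Write $\operatorname{cut}(s,t)=s+t-2st$, which is nonnegative, symmetric and DR-submodular. Below, $\varepsilon\in(0,\frac12)$ is a small rational number.

**Case (a).** Take $k=1$, $q=\frac12$, $Z=[0,1]$ and $J=\operatorname{cut}(u,v)$. This function is balanced, $J(1,0)=1$, and $J\le\frac12$ on the diagonal.

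**Case (b).** Take $q=(\varepsilon,1-\varepsilon)$, $Z=\{q\}$, $\lambda=\frac{1-2\varepsilon}{1-\varepsilon}$, and

$$J=\operatorname{cut}(v_1,u_1)+\lambda\operatorname{cut}(u_1,v_2)+\operatorname{cut}(v_2,u_2).$$

At $(q,q)$ we have

$$\partial_{v_1}J=-\partial_{u_2}J=1-2\varepsilon,\qquad\partial_{u_1}J=-\partial_{v_2}J=(1-\lambda)(1-2\varepsilon).$$

Since $(1-\varepsilon)(1-\lambda)=\varepsilon$, the function is balanced on $Z$. As $\varepsilon\to0$, we have $J(\mathbf 1,\mathbf 0)=2+\lambda\to3$ and $J(q,q)\to1$.

**Case (c).** Take $q=(\varepsilon,\frac12,1-\varepsilon)$ and $Z=\prod_i[0,q_i]$. In this instance, the marked coordinates of the first block have negative marginal value in part of the cube that lies beyond $\Delta Z$.

Let $B=1+1/\sqrt2$, and define

$$
\begin{aligned}
Q&=(1-u_2)(1-v_2)+B\operatorname{cut}(u_2,v_2)+\tfrac12u_2v_2,\\
\ell&=1-v_2-\tfrac12v_3,\qquad \bar\ell=1-z_2-\tfrac12z_3,\qquad s=1+\varepsilon-v_1/\varepsilon.
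\end{aligned}
$$

Let $\phi$ be the convolution of $t^+$ with a smooth even probability density supported on $[-\varepsilon/4,\varepsilon/4]$. It is convex and nondecreasing, satisfies $0\le\phi(t)\le t^++\varepsilon/4$, and equals $t$ for $t\ge\varepsilon/4$. Set

$$J=Q+(u_1-\varepsilon-\varepsilon^2)\,\ell-\phi(s)\,\phi(\bar\ell-\varepsilon\ell)+6\varepsilon.$$

*DR-submodularity.* The only nonzero second derivative of $Q$ is $\frac32-2B<0$. The second term also has nonpositive Hessian entries. Both $s$ and $\bar\ell-\varepsilon\ell$ are affine and nonincreasing in every variable. Since $\phi,\phi',\phi''\ge0$, the product $\phi(s)\phi(\bar\ell-\varepsilon\ell)$ has nonnegative Hessian entries.

*Balance.* On $\Delta Z$, we have $\ell=\bar\ell\ge\varepsilon/2$ and $s\ge\varepsilon$. Both arguments of $\phi$ are therefore at least $\varepsilon/4$. On this set, $J$ has the same gradient as

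$$Q-(1+\varepsilon)\bar\ell+\Big[(u_1-v_1)\ell+\frac{v_1}{\varepsilon}\bar\ell\Big].$$

The function $Q$ is balanced because it is unchanged when $u_2$ and $v_2$ are swapped, and $\bar\ell$ depends only on $z$. On the diagonal, the derivatives of the bracket in blocks 2 and 3 are $v_1/\varepsilon$ times those of $\bar\ell$. Its derivatives in $u_1$ and $v_1$ are $\ell$ and $(1-\varepsilon)\ell/\varepsilon$. Hence $J$ is balanced on $Z$.

*Nonnegativity.* On the cube, $\ell\in[-\frac12,1]$ and $\bar\ell\le1$. Thus

$$\phi(s)\phi(\bar\ell-\varepsilon\ell)\le(1+\varepsilon)(\bar\ell^{\,+}+\varepsilon)\le\bar\ell^{\,+}+3\varepsilon,\qquad(\varepsilon+\varepsilon^2)\ell\le2\varepsilon.$$

It follows that

$$J\ \ge\ Q+u_1\ell-\bar\ell^{\,+}+\varepsilon\ \ge\ Q-\big(v_2-\tfrac12\big)^+-\Big(1-\frac{u_2+v_2}{2}\Big). \tag{10}$$

The last expression is concave in each of $u_2$ and $v_2$ separately. At the corners $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$, its values are $0$, $B-\frac12$, $B-1$ and $0$. Hence $J\ge0$.

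*The gap.* At $(\mathbf 1,\mathbf 0)$, we have $Q=B$, $\ell=1$ and $\bar\ell=\varepsilon/2$. The first inequality in (10) gives $J(\mathbf 1,\mathbf 0)\ge B+1$.

On $\Delta Z$, we have $u_1\le\varepsilon$ and $\ell\ge0$, so

$$J\le Q+6\varepsilon=1+\sqrt2\,z_2-\big(\sqrt2+\tfrac12\big)z_2^2+6\varepsilon\le\frac{6+2\sqrt2}{7}+6\varepsilon.$$

Finally,

$$\frac{(6+2\sqrt2)/7}{B+1}=\frac{20+2\sqrt2}{49}.$$

In each case, Lemma 3 applies to any $\alpha>\beta$ once $\varepsilon$ is small enough. ∎

**Proof of Remark 1.** The restriction of $f$ to $\{0,1\}^n$ is a nonnegative submodular set function. Consider the partition matroid with capacity $q_im$ on block $i$, in which the marked set is a base. In case (c), all its independent sets lie in $\mathcal C$. In case (b), all its bases do. Step 3 of Lemma 3 then applies, with the output counted as one more query. ∎
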